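\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\xo}{x_{\rm op}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE\bf Finitely Many Guidance Patches for a Nonlinear Pedestrian Cyclic Corridor: Local Exact Controllability in Free Flow with Reversible Junctions}
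\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onecolumn
\maketitle

\begin{abstract}
This paper concerns a nonlinear model of two-lane, two-way pedestrian flow on a ring of corridors. The only control is a bias on lane changes, spatially constant on each of finitely many fixed patches. Braun and Bekiaris-Liberis verified a necessary spectral condition for stabilizing its linearization. We prove that the nonlinear model itself is locally exactly controllable near every uniform free-flow equilibrium, provided that the ring has an exit and the junctions are reversible, which excludes one explicit equality per lane and junction. Any sufficiently fine partition of one arbitrarily short zone can serve as the family of patches, and any time longer than one lap at the slowest wave speed is sufficient. The initial and final states must be compatible with the junctions and close to the equilibrium in a sufficiently high $C^n$ norm. No stability, spectral or lane-asymmetry condition is needed. In particular, the result covers identical lanes, for which the linearization is uncontrollable. The proof creates a Doppler shift that turns the cancellation of waves by patches into a contraction in high regularity. The controls are open-loop, and neither $n$ nor the number of patches is explicit.
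\end{abstract}

\section{Introduction}

Signs and staff cannot add pedestrians to a corridor or remove them, but they can influence which lane people choose. Braun and Bekiaris-Liberis~\cite{BB} described this action on a cyclic network, starting from the two-way multi-lane model of~\cite{ADM}. The state solves a quasilinear hyperbolic system of four balance laws. The input consists of finitely many functions of time, each acting uniformly on a fixed patch. Assuming unequal lane pressures in one corridor, they proved that two generically placed patches satisfy the Fattorini-Hautus condition for the linearization at a free-flow equilibrium. For linear systems, this condition and stability of the principal part yield an exponentially stabilizing feedback~\cite{BAB}. These results leave open how much authority the patches have over the nonlinear flow.

Exact controllability of quasilinear hyperbolic systems is classical for boundary controls~\cite{LR,Li}. For localized internal controls, it is known with one control per equation~\cite{ZLR} and for two equations with one control~\cite{ACO}. In both cases the control is an arbitrary function of time \emph{and space} in the actuated zone. The closest result with a finite-dimensional input is Coron's theorem on the water tank~\cite{tank}, where a scalar acceleration acts on the whole fluid. We know of no earlier exact controllability theorem for a quasilinear hyperbolic system driven through finitely many fixed profiles in a small interior zone.

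The difficulty is at high frequency. A patch emits waves of all four families from both of its ends, so cancelling one wave creates seven others of comparable size. With constant speeds, one can try to exploit arithmetic relations between travel times, at the price of small divisors; see~\cite{AS} for point sources. In a quasilinear system the travel times depend on the unknown solution, and conclusions drawn from constant delays can fail~\cite{CN}.

We prove that finitely many patches nevertheless give local exact controllability of the nonlinear network (Theorem~\ref{thm:main}). We keep the free-flow and exit assumptions of~\cite{BB}, drop their condition on the lane pressures, and add a reversibility condition at the junctions. The patches must partition a zone finely enough, and the data must be compatible, smooth enough and small. The idea is to let the guidance change the wave speeds slowly in time. This shifts the frequencies of the waves crossing the zone. We design the shift so that the seven unwanted waves have lower normalized frequencies than the cancelled one and stay in a fixed time window. In a norm with many derivatives, cancellation is then a contraction.

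Several tools are borrowed. Working around a closed trajectory is Coron's return method~\cite{Coron}, which was used to modify wave speeds in~\cite{CGW} and to create a missing coupling in~\cite{Zhang}. We also use the sidewise construction of Li and Rao~\cite{LR}, the algebraic elimination of fictitious controls~\cite{CL,ACO}, and cumulative counts~\cite{Newell}. That a frequency shift improves estimates on derivatives is familiar from transfer operators~\cite{Ruelle} and from the red-shift effect~\cite{DR}. The new element is to produce such a shift with the control and use it to invert the action of fixed actuators.

Section~\ref{sec:model} recalls the model and states the assumptions. Section~\ref{sec:linear} describes the closed trajectory and the linearization along it. The main result is proved in Section~\ref{sec:main} and applied to an example in Section~\ref{sec:example}. Section~\ref{sec:conclusion} lists its limitations. Two lemmas are proved in the Appendix.

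\paragraph*{Notation}
The matrix $\Sigma=[\,I_2\ \ I_2\,]$ sums over the two lanes, and $e_1,e_2$ are the first two basis vectors of $\R^4$. Regularity in $x$ is understood on each closed corridor. For a function of $(t,x)$, set
\[
\|f\|_j=\sum_{l\le j}\|\partial_t^lf\|_{L^\infty},\qquad
\|f\|_{X_j}=\|f\|_j+\|\partial_xf\|_{j-1},\qquad
\langle f\rangle_j=\|f\|_j+\operatorname{TV}_j(f).
\]
Here $\operatorname{TV}_j(f)$ is the total variation of $x\mapsto f(\cdot,x)\in W^{j,\infty}(\R)$, summed over the corridors. Thus $\langle f\rangle_{j-1}\le C\|f\|_{X_j}$.

\section{Pedestrian Model}\label{sec:model}

\subsection{Pedestrian Dynamics}
We use the model of~\cite{BB} without modification. There are $N\ge2$ corridors $(0,L_e)$, indexed modulo $N$, and we often omit $e$. The state $\rho=\col(\rho_{1,+},\rho_{1,-},\rho_{2,+},\rho_{2,-})$ lists the densities by lane and walking direction. With $V>0$ and $M_k=M_{e,k}>0$, put
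\[
P_k=M_k(\rho_{k,+}+\rho_{k,-}),\qquad
W_k=M_k(\rho_{k,+}-\rho_{k,-}),\qquad
f_{k,\pm}=\pm\rho_{k,\pm}(V-P_k).
\]
The quantity $P_k$ is the pressure of lane $k$. If $F(\rho)$ lists the four fluxes $f_{k,\pm}$, the dynamics are
\begin{equation}\label{eq:pde}
\partial_t\rho+\partial_xF(\rho)=S(\rho,\eta).
\end{equation}
For $\alpha\in\{+,-\}$, the lane exchange is
\[
S_{1,\alpha}=-S_{2,\alpha}
=\lambda_0\Big[\chi_1\,\sigma\Big(\frac{P_2-P_1-\eta_\alpha}{\theta}\Big)\rho_{2,\alpha}
-\chi_2\,\sigma\Big(\frac{P_1-P_2+\eta_\alpha}{\theta}\Big)\rho_{1,\alpha}\Big].
\]
Here $\sigma(y)=(1+\e^{-y})^{-1}$, $\chi_k=1-(\rho_{k,+}+\rho_{k,-})/\rho^\star$, $\lambda_0,\theta>0$ and $\rho^\star>V/(2M_{e,k})$.

\subsection{Guidance Zones and Junctions}
Let $\omega$ be a nonempty open interval in one corridor. A \emph{patch family} is a partition of $\omega$ into finitely many intervals $\omega_j$. Its \emph{mesh} $h$ is the largest of their lengths. The guidance is
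\begin{equation}\label{eq:patch}
\eta=\bar\eta+u,\qquad u(t,x)=\sum_j\mathbf 1_{\omega_j}(x)\,u_j(t),\qquad u_j(t)\in\R^2,
\end{equation}
where the nominal guidance $\bar\eta$ is constant in each corridor. At the junction following corridor $e$, a fraction $p_e\in(0,1]$ of the flow continues and constant arrivals $\bar g_{e,k,\pm}\ge0$ enter:
\begin{equation}\label{eq:junction}
\begin{aligned}
f_{e+1,k,+}(t,0)&=p_ef_{e,k,+}(t,L_e)+\bar g_{e,k,+},\\
-f_{e,k,-}(t,L_e)&=-p_ef_{e+1,k,-}(t,0)+\bar g_{e,k,-}.
\end{aligned}
\end{equation}

\subsection{Equilibria and Assumptions}
A state is in \emph{free flow} if its densities are positive and $P_1,P_2<V/2$. Our first assumption restates the admissibility assumption of~\cite{BB}.

\begin{assumption}\label{ass:free}
We have $\prod_ep_e<1$. The corridorwise constant fluxes $\bar f$ determined by~\eqref{eq:junction} satisfy $\bar f_{k,+}>0>\bar f_{k,-}$ and $\bar f_{k,+}-\bar f_{k,-}<V^2/(4M_k)$ in every lane.
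\end{assumption}

As shown in~\cite{BB}, there is then exactly one free-flow state $\bar\rho$ with these fluxes, and exactly one $\bar\eta$ with $S(\bar\rho,\bar\eta)=0$.

In free flow, $F$ has a smooth inverse $G$. We take $q=F(\rho)$ as the unknown and put $\bar q=F(\bar\rho)$, $H=DG$ and $\cS(q,u)=S(G(q),\bar\eta+u)$. Equation~\eqref{eq:pde} becomes
\begin{equation}\label{eq:flux}
\cE(q,u):=\partial_xq+H(q)\partial_tq-\cS(q,u)=0.
\end{equation}
Conditions~\eqref{eq:junction} say that $r=q-\bar q$ satisfies the linear relations
\begin{equation}\label{eq:linj}
r_{e+1}(t,0)=\diag(p_e,p_e^{-1},p_e,p_e^{-1})\,r_e(t,L_e).
\end{equation}

The matrix $H=\diag(H_1,H_2)$ has one block per lane. In the coordinates $\rho_{k,+}\pm\rho_{k,-}$, the block $H_k^{-1}$ is
\begin{equation}\label{eq:block}
\begin{pmatrix}-W_k&V-P_k\\V-2P_k&0\end{pmatrix}.
\end{equation}
Its eigenvalues are the wave speeds $(-W_k\pm\sqrt{\Delta_k})/2$, where $\Delta_k=W_k^2+4(V-P_k)(V-2P_k)$. They have opposite signs. Hence
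\[
H=E\diag(\nu_1,\dots,\nu_4)E^{-1},
\]
with $E(q)$ smooth and block diagonal. We call the reciprocal speeds $\nu_i(q)$ \emph{slownesses}.

At equilibrium, the right-going and left-going eigenvectors of a lane are $(1,\mathsf y^-_{e,k})$ and $(\mathsf y^+_{e,k},1)$, where
\[
\mathsf y^\pm_{e,k}=\frac{2M_{e,k}\bar\rho_{e,k,\pm}}{2V-3\bar P_{e,k}+\bar\Delta_{e,k}^{1/2}}\in(0,1).
\]
Solving~\eqref{eq:linj} for the waves that leave a junction involves the determinant $p_e^{-1}-p_e\mathsf y^+_{e,k}\mathsf y^-_{e+1,k}$, which is positive. Solving it for the waves that arrive involves $p_e-p_e^{-1}\mathsf y^-_{e,k}\mathsf y^+_{e+1,k}$. The following assumption therefore allows us to solve the network backward in time.

\begin{assumption}[Reversible junctions]\label{ass:rev}
For all $e$ and $k$, $p_e^2\ne\mathsf y^-_{e,k}\mathsf y^+_{e+1,k}$.
\end{assumption}

The effect of a lane transfer on the slownesses is described by the vectors $c_i(q)\in\R^2$ defined by
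\[
c_i(q)\cdot\xi=D\nu_i(q)\col(\xi,-\xi),\qquad \xi\in\R^2.
\]

\begin{lemma}\label{lem:structure}
The following hold at every free-flow state.
\begin{itemize}
\item[(i)] $\Sigma\cS=0$, and $D_u\cS$ maps $\R^2$ isomorphically onto $\ker\Sigma$.
\item[(ii)] If $P_1\ne P_2$, the map $r\mapsto(\Sigma r,\Sigma Hr)$ is invertible on $\R^4$.
\item[(iii)] The vectors $c_i$ are nonzero, and the four directions $c_i/|c_i|$ are distinct.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are essentially in~\cite{BB}. For (i), $S_{1,\alpha}$ depends on $\eta$ only through $\eta_\alpha$, with a negative derivative. For (ii), \eqref{eq:block} gives $\det(H_1^{-1}-H_2^{-1})=-2(P_1-P_2)^2$.

For (iii), the two speeds of a lane have sum $-W_k$ and product $-(V-P_k)(V-2P_k)$. Since $3V-4P_k\ne0$ and the speeds differ, they are local coordinates for that lane. The two vectors $c_i$ of a lane are thus linearly independent. Now take $\xi=(1,1)$. This variation fixes $f_{k,+}-f_{k,-}$, hence both pressures. It increases $W_1$ and decreases $W_2$. Both speeds of lane $k$ have a negative derivative in $W_k$, because $|W_k|<\sqrt{\Delta_k}$. Therefore $c_i\cdot(1,1)$ is positive in lane~1 and negative in lane~2.
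\end{proof}

\section{Linearized System}\label{sec:linear}

Assumptions~\ref{ass:free} and~\ref{ass:rev} are in force from now on. Define the lap time
\begin{equation}\label{eq:T0}
T_0=\sum_{e=1}^NL_e\max_i|\nu_i(\bar q_e)|.
\end{equation}
Fix $T>T_0$ and a tolerance $\varepsilon_\star>0$. Put
\[
\tau=\tfrac1{20}\min\{T_0,T-T_0\},\qquad
J_j=\{t:|t-T/2|\le T_0/2+j\tau\},
\]
so that $J_{10}\subset[0,T]$.

\subsection{Sidewise Propagation}
Equation~\eqref{eq:flux} can be solved \emph{sidewise}, with $x$ as the evolution variable, and~\eqref{eq:linj} carries the solution across junctions in either direction. Let $\nu_{\max}=2\max_{e,i}|\nu_i(\bar q_e)|$. Choose a compact interval $I^0\subset\omega$ with $0<\nu_{\max}|I^0|\le\tau/4$. Let $\xo$ be the point half a lap from the midpoint of $I^0$, with travel time measured as in~\eqref{eq:T0}.

Cauchy data at $\xo$ generate two \emph{branches}, one in each direction around the ring. We continue both across $I^0$. They carry the superscripts $L$ and $R$, according to the side from which they enter $I^0$.

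We reduce $\varepsilon_\star$ so that all states within $\varepsilon_\star$ of $\bar\rho$ have the following properties. They are in free flow, they satisfy $|\nu_i|\le\nu_{\max}$, both junction determinants stay away from zero, and time supports spread by at most $(T_0+\tau)/2$ along a branch.

Suppose that two branches $r^L,r^R$ have compact support in time, satisfy~\eqref{eq:linj}, and obey a conservation law $\partial_x\Sigma r+\partial_t(\Sigma Hr)=0$. Then $\int\Sigma r\dd t$ is constant along each corridor. Consequently,
\begin{equation}\label{eq:leak}
\int\Sigma(r^R-r^L)(t,x)\dd t=\Lambda\int\Sigma r(t,\xo)\dd t\quad(x\in I^0),\qquad
\Lambda=\diag\Big(\frac1{p''}-p',\ p''-\frac1{p'}\Big),
\end{equation}
where $p'$ and $p''$ are the products of the $p_e$ along the two branches. The matrix $\Lambda$ is invertible because $p'p''<1$.

We fix two smooth functions of time. The function $\zeta_0$ equals $1$ for $t\le(T-\tau)/2$ and $0$ for $t\ge(T+\tau)/2$. The function $\psi$ is supported between these two times and has integral $1$.

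\subsection{Reference Trajectory}
The reference trajectory uses a smooth guidance $\hat u(t,x)$, which will later be replaced by one of the form~\eqref{eq:patch}. A hat denotes evaluation along this trajectory, and $\hat B=D_u\cS(\hat q,\hat u)$.

We work on a subinterval $I$ of $I^0$, written $I=[0,\ell]$ after a translation. The $i$-characteristic with \emph{label} $s$ is the curve $t=\varphi_i(x,s)$ defined by $\partial_x\varphi_i=\nu_i$ and $\varphi_i(0,s)=s$.

Each family $i$ receives two segments, indexed by $\pm$, with endpoints $a_i^\pm$ and $b_i^\pm$. A segment has eight pairs $(m,x)$ consisting of a family and an endpoint. We call $(i,a_i^\pm)$ its \emph{main pair} and the other seven its \emph{side pairs}.

\begin{lemma}\label{lem:ref}
There is a smooth solution $(\hat q,\hat u)$ of~\eqref{eq:flux} and the junction conditions, equal to $(\bar q,0)$ for $t\notin J_9$, with $\hat u=0$ for $x\notin I^0$ and $|G(\hat q)-\bar\rho|,|\hat u|\le\varepsilon_\star/2$. There are also an interval $I=[0,\ell]$, points $a_i^\pm\ne b_i^\pm$ in $(0,\ell)$, a vector $z\in\R^2$, numbers $\gamma_1,\dots,\gamma_4$ and $\gamma>0$, and windows
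\[
\cW_i^-=[s_i^-,T/2],\qquad \cW_i^+=[T/2,s_i^+],\qquad \cW_i=\cW_i^-\cup\cW_i^+,
\]
with the following properties.
\begin{itemize}
\item[(R1)] On $J_7\times I$, we have $\hat P_1\ne\hat P_2$, the four slownesses are distinct, and no component of $\hat E^{-1}\hat Bz$ vanishes.
\item[(R2)] The eight segments have a compact neighborhood $U\subset(0,\ell)$ such that $\hat u$ is constant near $J_6\times U$.
\item[(R3)] The numbers $s_i^\pm$ are within $\tau/4$ of the corresponding ends of $J_3$. Let $s\in\cW_i^\pm$ and $t=\varphi_i(a_i^\pm,s)$. For every side pair $(m,x)$ of that segment, the $m$-characteristic through $(t,x)$ has its label in the interior of $\cW_m$.
\item[(R4)] For every pair $(m,x)$ of every segment and every continuous curve $t(\cdot)$ with values in $J_4$,
\[
\int_0^x\partial_t\hat\nu_m(t(y),y)\dd y\ \
\begin{cases}\ge\gamma_m-\gamma&\text{for a main pair},\\ \le\gamma_m-2\gamma&\text{for a side pair}.\end{cases}
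\]
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:ref}. Along a characteristic, the integral in (R4) equals $\log\partial_s\varphi_m$, so it measures the Doppler shift. Property (R3) keeps repeated cancellations within a finite time. It also implies that an $i$-characteristic meeting $J_2\times I$ has its label in $\cW_i$, and that one with label in $\cW_i$ stays in $J_4\times I$.

\subsection{Linearized Dynamics}
To avoid a loss of derivatives, we freeze the principal coefficient at a perturbed state $\hat q+\tilde r$. Set
\[
\cL_{\tilde r}\,r=\partial_xr+H(\hat q+\tilde r)\partial_tr-\hat Cr,\qquad
\hat C=D_q\cS(\hat q,\hat u)-\partial_t\hat H.
\]
Since $D^2G$ is symmetric, $\cL_0r=\hat Bu$ is the linearization of~\eqref{eq:flux} along the reference. It satisfies
\begin{equation}\label{eq:cons}
\Sigma\cL_0r=\partial_x(\Sigma r)+\partial_t(\Sigma\hat Hr).
\end{equation}
Let $F_j$ be the space of sums $f=f_1+f_2$, with both terms vanishing for $t\notin[0,T]$, normed by
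\[
\|f\|_{F_j}=\inf\big(\|f_1\|_j+\langle f_2\rangle_{j-1}\big).
\]

\begin{lemma}\label{lem:wp}
Let $n\ge3$ and $j\in\{n-1,n\}$. There are $\delta_1,C>0$ such that the following holds when $\|\tilde r\|_{X_n}\le\delta_1$ and $f\in F_j$. The equation $\cL_{\tilde r}r=f$ with~\eqref{eq:linj} has a unique solution vanishing for $t\le0$ and a unique solution vanishing for $t\ge T$. Both satisfy $\|r\|_{X_j}\le C\|f\|_{F_j}$ on $0\le t\le T$. The sidewise problem along an arc, with Cauchy datum $r_0\in W^{j,\infty}(\R)$, has a unique solution, and $\|r\|_{X_j}\le C(\|f\|_{F_j}+\|r_0\|_j)$.
\end{lemma}

The proof is in Appendix~\ref{app:wp}. In particular, the state has one more time derivative than a patch input.

\section{Main Result}\label{sec:main}

Let $\rho^0$ be a free-flow state of class $C^{n+1}$. Starting from $q=F(\rho^0)$, the equation $\partial_tq=H(q)^{-1}(\cS(q,0)-\partial_xq)$ determines formal time derivatives $r^{[j]}=\partial_t^j(q-\bar q)\in C^{n+1-j}$. We call $\rho^0$ \emph{$n$-compatible} if $r^{[0]},\dots,r^{[n]}$ satisfy~\eqref{eq:linj}. These are the usual compatibility conditions. They hold, for instance, if $\rho^0=\bar\rho$ near the junctions.

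\begin{theorem}[Exact controllability by finitely many patches]\label{thm:main}
Suppose that Assumptions~\ref{ass:free} and~\ref{ass:rev} hold. Let $\omega$ be a nonempty open interval in any corridor, and let $T>T_0$ and $\varepsilon_\star>0$. There are an integer $n\ge3$ and numbers $h_0,\varepsilon_0>0$ with the following property.

Take any patch family in $\omega$ of mesh at most $h_0$, and any $n$-compatible states $\rho^0,\rho^1$ with
\[
\|\rho^0-\bar\rho\|_{C^{n+1}}+\|\rho^1-\bar\rho\|_{C^{n+1}}\le\varepsilon_0.
\]
Then there are inputs $u_j\in C^1([0,T];\R^2)$, vanishing at $0$ and $T$, for which the nonlinear system~\eqref{eq:pde}--\eqref{eq:junction} has a unique Lipschitz solution with $\rho(0,\cdot)=\rho^0$, and this solution satisfies
\[
\rho(T,\cdot)=\rho^1.
\]
Moreover, $|\rho-\bar\rho|\le\varepsilon_\star$ and $|u_j|\le\varepsilon_\star$ throughout.
\end{theorem}

The patches do not depend on the data, and their endpoints need not be generic. With $\rho^1=\bar\rho$, the disturbance is removed from the entire network at time $T$, whether or not the equilibrium is stable.

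The core of the proof is a linear statement that is uniform in the frozen coefficient and in the patch family. Let $\cX$ be the space of functions with finite $X_n$ norm that satisfy~\eqref{eq:linj} and vanish for $t\notin[0,T]$. Let $\cU$ be the space of inputs of the form~\eqref{eq:patch} that vanish for $t\notin[0,T]$ and have finite norm
\[
\|u\|_{\cU}=\langle u\rangle_{n-1}+\operatorname*{ess\,sup}_{(t,x)\notin J_5\times U}|\partial_t^nu|.
\]
For a smooth $u$ supported in $\R\times\omega$, let $\Pi u$ take on each patch the value of $u$ at its midpoint.

\begin{proposition}\label{prop:lin}
There are $n\ge3$ and $\delta_0,h_1,C_*>0$ with the following property. If $h\le h_1$, $\|\tilde r\|_{X_n}\le\delta_0$ and $f\in F_n$, then some $(r,u)\in\cX\times\cU$ satisfies
\[
\cL_{\tilde r}r=\hat Bu+f,\qquad \|r\|_{X_n}+\|u\|_{\cU}\le C_*\|f\|_{F_n}.
\]
\end{proposition}

\begin{proof}
It suffices to find, for $\|f\|_{F_n}\le1$, a uniformly bounded pair $(r,u)$ with
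\begin{equation}\label{eq:half}
\|\cL_{\tilde r}r-\hat Bu-f\|_n\le\tfrac12.
\end{equation}
We then repeat the construction on the residual and sum a geometric series. Write $\delta=\|\tilde r\|_{X_n}$. In this proof, $H$, $E$, $\nu_i$ and $\varphi_i$ refer to $\hat q+\tilde r$. Constants are independent of $\tilde r$ and of the patch family.

\emph{Step 1: a contraction, and the choice of $n$.}
Move each $a_i^\pm$ and $b_i^\pm$ to a nearest patch endpoint. Let $\omega_i^\pm$ be the resulting segment, which is a union of patches. If $\delta$ and $h$ are small, then $\omega_i^\pm\subset U$ and (R1) and (R3) persist. Property (R4) persists with $\gamma$ and $2\gamma$ replaced by $5\gamma/4$ and $7\gamma/4$.

On $J_7\times I$, define the smooth matrix
\[
\hat{\mathsf M}=\hat E^{-1}(\hat C-n\partial_t\hat H)\hat E-\hat E^{-1}(\partial_x\hat E+\hat H\partial_t\hat E).
\]
Its entry $\hat{\mathsf M}_{ii}$ equals $-n\partial_t\hat\nu_i$ plus a function independent of $n$. Put
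\[
w_i(x,s)=\exp\Big(-\int_0^x\hat{\mathsf M}_{ii}(\varphi_i(y,s),y)\dd y\Big),\qquad
\beta_i=\frac{(E^{-1}\hat Bz)_i}{\nu_i},
\]
and $\kappa_i(x,s)=w_i(x,s)\beta_i(\varphi_i(x,s),x)$. By (R1) and (R4), there is a constant $C_0$, \emph{independent of $n$}, such that for $s\in\cW_m$,
\begin{equation}\label{eq:dom}
\begin{aligned}
|\kappa_m(x,s)|&\ge C_0^{-1}\e^{n(\gamma_m-5\gamma/4)}&&\text{for a main pair }(m,x),\\
|\kappa_m(x,s)|&\le C_0\,\e^{n(\gamma_m-7\gamma/4)}&&\text{for a side pair }(m,x).
\end{aligned}
\end{equation}
Fix $n\ge3$ such that $14C_0^2\e^{-n\gamma/2}\le1/2$. All later constants may depend on $n$.

For eight bounded scalar signals $v=(v_i^\pm)$ supported in $J_5$, define
\begin{equation}\label{eq:K}
(\cK v)_m(s)=\sum_{i,\pm}\Big[\kappa_m(x,s)\,v_i^\pm(\varphi_m(x,s))\Big]_{x=\inf\omega_i^\pm}^{x=\sup\omega_i^\pm},\qquad m=1,\dots,4.
\end{equation}
Let $\mathcal A=\prod_mL^\infty(\cW_m)$, with functions extended by zero and norm $\|A\|=\max_m\e^{-n\gamma_m}\|A_m\|_\infty$. For $A\in\mathcal A$, define signals $\cR A$, supported in $J_4$, by
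\[
(\cR A)_i^\pm\big(\varphi_i(a_i^\pm,s)\big)=\sgn(a_i^\pm-b_i^\pm)\,\frac{\mathbf 1_{\cW_i^\pm}(s)A_i(s)}{\kappa_i(a_i^\pm,s)}.
\]
Among the sixteen terms of $(\cK\cR A)_m$, the two main terms add up to $A_m$. The other fourteen are supported in $\cW_m$ by (R3), so~\eqref{eq:dom} applies to them. Hence $\mathrm{Id}-\cK\cR$ maps $\mathcal A$ into itself, and
\begin{equation}\label{eq:contr}
\|\mathrm{Id}-\cK\cR\|\le14C_0^2\e^{-n\gamma/2}\le\tfrac12.
\end{equation}

We also use the weaker norm $|A|_{\rm w}=\sup_J|\int_JA|$, where $J$ ranges over intervals. Both $\cK$ and $\cR$ are uniformly bounded for this norm. Indeed, they are built from restrictions to intervals, Lipschitz multipliers and $C^{1,1}$ changes of variable on bounded intervals. Restrictions do not increase the norm, and the other two operations are bounded by integration by parts.

\emph{Step 2: moving the source into the zone.}
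Let $r^{\rm f}$ and $r^{\rm b}$ be the forward and backward solutions of $\cL_{\tilde r}r=f$ from Lemma~\ref{lem:wp}. Solve the same equation sidewise, with datum $\zeta_0r^{\rm f}+(1-\zeta_0)r^{\rm b}$ at $\xo$. Both branches equal $r^{\rm f}$ before $J_1$ and $r^{\rm b}$ after $J_1$.

Let $\zeta(x)$ increase smoothly from $0$ to $1$ inside $(0,\ell)$, and join the branches by $r^{(0)}=(1-\zeta)r^L+\zeta r^R$. Then $r^{(0)}\in\cX$ and
\[
\cL_{\tilde r}r^{(0)}=f-g,\qquad g=\zeta'(r^L-r^R),\qquad \|r^{(0)}\|_{X_n}+\|g\|_{X_n}\le C.
\]
The new source $g$ is supported in $J_1\times\operatorname{supp}\zeta'$. Let $g^\flat$ be its mollification in $(t,x)$ at a small scale $\mu$, and let $g^\sharp=g-g^\flat$. Both are supported in a fixed compact subset of the interior of $J_2\times I$. They satisfy
\begin{equation}\label{eq:split}
\|g^\sharp\|_n\le C,\qquad \|g^\sharp\|_{n-1}\le C\mu,\qquad \|g^\flat\|_{C^l}\le C_{l,\mu}\quad\text{for all }l.
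\end{equation}

\emph{Step 3: the waves emitted by the segments.}
Consider an input $u=z\sum_{i,\pm}\mathbf 1_{\omega_i^\pm}u_i^\pm(t)$, with scalar functions $u_i^\pm\in W^{n-1,\infty}$ supported in $J_5$. Put $\mathsf v_i^\pm=\partial_t^{n-1}u_i^\pm$. Let $r$ be the sidewise solution on $I$ of
\begin{equation}\label{eq:side}
\cL_{\tilde r}r=\hat Bu+g^\sharp,\qquad r(\cdot,0)=0.
\end{equation}
All characteristics that meet its support stay in $J_6\times I$. Define
\[
\mathsf e=\|g^\sharp\|_{n-1}+\|u\|_{n-2}+\delta\big(\|g^\sharp\|_n+\|u\|_{n-1}\big).
\]
Lemma~\ref{lem:wp} gives $\|r\|_{n-1}+\delta\|r\|_n\le C\mathsf e$. Put $Y=E^{-1}\partial_t^nr$ and
\begin{equation}\label{eq:A}
A_i(s)=\int_0^\ell w_i(x,s)\,(E^{-1}\partial_t^ng^\sharp)_i(\varphi_i(x,s),x)\dd x.
\end{equation}
We claim that, for $x$ to the right of $U$ and of the support of $g^\sharp$,
\begin{equation}\label{eq:output}
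w_i(x,s)\,Y_i(\varphi_i(x,s),x)=A_i(s)+(\cK\mathsf v)_i(s)+O(\mathsf e)\quad\text{in }L^\infty.
\end{equation}
By mollification in $t$ and a weak-$*$ limit, we may assume that $u$ and $g^\sharp$ are smooth in $t$.

Write $D_i=\partial_x+\nu_i\partial_t$, $Z=E^{-1}\partial_t^{n-1}r$ and $\mathsf V=\sum\mathbf 1_{\omega_i^\pm}\mathsf v_i^\pm$. Differentiating~\eqref{eq:side} $n$ times in $t$ gives
\begin{equation}\label{eq:Y}
D_iY_i=\sum_m\hat{\mathsf M}_{im}Y_m+(E^{-1}\partial_t^ng^\sharp)_i+\nu_i\beta_i\partial_t\mathsf V+n\big(E^{-1}(\partial_t\hat B)z\big)_i\mathsf V+O(\mathsf e).
\end{equation}
Here we replaced the exact coefficient of $Y$ by $\hat{\mathsf M}$, which costs $O(\delta\|r\|_n)$. The remaining commutators contain at most $n$ time derivatives of $H$, $n-1$ of $r$ and $n-2$ of $u$. Differentiating only $n-1$ times gives $D_mZ_m=\nu_m\beta_m\mathsf V+O(\mathsf e)$. Since $\partial_tZ=Y+O(\mathsf e)$, we obtain
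\begin{equation}\label{eq:Z}
(\nu_i-\nu_m)Y_m=D_iZ_m-\nu_m\beta_m\mathsf V+O(\mathsf e),\qquad Z=O(\mathsf e).
\end{equation}

Let $\phi$ have bounded Lipschitz norm along an $i$-characteristic, and integrate along that curve. On each segment, $\nu_i\partial_t^{n-1}u=D_i\partial_t^{n-2}u$. An integration by parts therefore gives $\int\phi\mathsf V\dd x=O(\mathsf e)$. By~\eqref{eq:Z} and (R1), a second one gives $\int\phi Y_m\dd x=O(\mathsf e)$ for $m\ne i$.

Now multiply~\eqref{eq:Y} by the integrating factor $w_i$ and integrate. The off-diagonal terms and the term containing $\mathsf V$ contribute $O(\mathsf e)$. The source $g^\sharp$ contributes $A_i$. On each segment, $w_i\nu_i\beta_i\partial_t\mathsf V=\kappa_iD_i\mathsf V$, so the remaining term contributes
\[
(\cK\mathsf v)_i-\int(\partial_x\kappa_i)\,\mathsf V\dd x.
\]
The function $\partial_x\kappa_i=w_i(D_i\beta_i-\hat{\mathsf M}_{ii}\beta_i)$ differs from a uniformly Lipschitz function by $O(\delta)$. The last integral is thus $O(\mathsf e)$, which proves~\eqref{eq:output}.

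\emph{Step 4: cancelling $g^\sharp$.}
The function $A$ in~\eqref{eq:A} belongs to $\mathcal A$, and $\|A\|\le C$. Integration by parts in $s$ and~\eqref{eq:split} give $|A|_{\rm w}\le C\mu$. For an integer $j_0$, set
\[
v=-\cR\sum_{j<j_0}(\mathrm{Id}-\cK\cR)^jA.
\]
By Step~1,
\[
\|A+\cK v\|\le C2^{-j_0},\qquad \|v\|_\infty\le C,\qquad |v|_{\rm w}\le C_{j_0}\mu,
\]
where $C$ does not depend on $j_0$ or $\mu$.

Let $u_i^\pm$ be the $(n-1)$-fold primitive of $v_i^\pm$ from $-\infty$, multiplied by a fixed cutoff that equals $1$ on $J_4$ and is supported in $J_5$. The resulting input $u^\sharp$ satisfies
\[
\|u^\sharp\|_{\cU}\le C,\qquad \|u^\sharp\|_{n-2}+\|\mathsf v-v\|_\infty\le C|v|_{\rm w}.
\]
Multiply the corresponding solution $r$ of~\eqref{eq:side} by a cutoff $\zeta_1(x)$ that falls from $1$ to $0$ in the region where~\eqref{eq:output} holds. Extended by zero, $r^\sharp=\zeta_1r$ belongs to $\cX$, with $\|r^\sharp\|_{X_n}\le C$. By~\eqref{eq:output},
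\begin{equation}\label{eq:high}
\|\cL_{\tilde r}r^\sharp-\hat Bu^\sharp-g^\sharp\|_n=\|\zeta_1'r\|_n\le C2^{-j_0}+C_{j_0}\mu+C\delta.
\end{equation}

\emph{Step 5: cancelling $g^\flat$.}
For $l=1,2$, solve $\cL_0r=0$ sidewise with datum $\psi e_l$ at $\xo$, and join the branches as in Step~2. This gives a smooth $r^{(l)}\in\cX$ such that $\cL_0r^{(l)}$ is supported in $J_1\times\operatorname{supp}\zeta'$. By~\eqref{eq:cons} and~\eqref{eq:leak}, the two vectors $\iint\Sigma\cL_0r^{(l)}=\Lambda\Sigma e_l$ form a basis of $\R^2$. Hence some linear combination $r'$ of $r^{(1)}$ and $r^{(2)}$ satisfies $\iint\Sigma(g^\flat-\cL_0r')=0$.

A smooth function with zero integral and compact support in a rectangle is the divergence of a smooth field supported in that rectangle. We can thus write
\[
\Sigma(g^\flat-\cL_0r')=\partial_x\phi_1+\partial_t\phi_2,
\]
with $\phi_1,\phi_2$ supported in $J_2\times I$ and bounded in each $C^l$ by $C_{l,\mu}$. By (R1) and Lemma~\ref{lem:structure}(ii), the equations $\Sigma r''=\phi_1$ and $\Sigma\hat Hr''=\phi_2$ define a smooth $r''$ supported in $J_2\times I$. For $r^\flat=r'+r''$, identity~\eqref{eq:cons} gives $\Sigma(\cL_0r^\flat-g^\flat)=0$. By Lemma~\ref{lem:structure}(i), $\cL_0r^\flat-g^\flat=\hat Bu^\flat$ for a smooth $u^\flat$ supported in $J_2\times I$. Therefore
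\begin{equation}\label{eq:low}
\|r^\flat\|_{X_n}+\|\Pi u^\flat\|_{\cU}\le C_\mu,\qquad
\|\cL_{\tilde r}r^\flat-\hat B\,\Pi u^\flat-g^\flat\|_n\le C_\mu(\delta+h).
\end{equation}

Finally, take $r=r^{(0)}+r^\sharp+r^\flat$ and $u=u^\sharp+\Pi u^\flat$. Choose $j_0$ large, then $\mu$ small, and then $\delta_0$ and $h_1$ small. Estimates~\eqref{eq:high} and~\eqref{eq:low} give~\eqref{eq:half}.
\end{proof}

\medskip\noindent\emph{Proof of Theorem~\ref{thm:main}:}
Take $n$ from Proposition~\ref{prop:lin}. Form the Taylor polynomial $\sum_{j\le n}t^jr^{[j]}/j!$ associated with $\rho^0$, and the analogous polynomial in $t-T$ for $\rho^1$. Multiply them by fixed cutoffs with disjoint compact supports, equal to $1$ near $0$ and near $T$ respectively, and call the sum $d$. By compatibility, $d$ satisfies~\eqref{eq:linj}. Moreover,
\[
\|d\|_{X_{n+1}}+\|\cE(\hat q+d,\hat u)\|_n\le C\varepsilon_0.
\]
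The time derivatives of $\cE(\hat q+d,\hat u)$ of order at most $n-1$ vanish at $0$ and $T$. Hence $f_0=\mathbf 1_{[0,T]}\,\cE(\hat q+d,\hat u)$ also satisfies $\|f_0\|_n\le C\varepsilon_0$.

We look for the state $\hat q+d+r$ and the patch input $\Pi\hat u+u$, with $(r,u)\in\cX\times\cU$. Define
\begin{align*}
\cQ(\tilde r,u)&=\cS(\hat q+\tilde r,\hat u+u)-\cS(\hat q,\hat u)-\big(H(\hat q+\tilde r)-\hat H\big)\partial_t\hat q-\hat C\tilde r-\hat Bu,\\
\cD(\tilde r,u)&=\cS(\hat q+\tilde r,\Pi\hat u+u)-\cS(\hat q+\tilde r,\hat u+u).
\end{align*}
Then $\cE(\hat q+\tilde r,\Pi\hat u+u)=\cL_{\tilde r}\tilde r-\hat Bu-\cQ-\cD$. On $[0,T]$, the nonlinear equation is thus equivalent to
\begin{equation}\label{eq:fixed}
\cL_{d+r}\,r=\hat Bu+f(r,u),
\end{equation}
where
\[
f(r,u)=\big[\cQ(d+r,u)-\cQ(d,0)\big]+(\cL_d-\cL_{d+r})d+\cD(d+r,u)-f_0.
\]
Each of these four terms vanishes for $t\notin[0,T]$.

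Let $\mathfrak B$ be the closed ball of radius $\delta/2$ in $\cX\times\cU$, where $\delta\le\delta_0$, and assume $\|d\|_{X_n}\le\delta/2$. We estimate $f$ on $\mathfrak B$. The norm $\langle\cdot\rangle_{n-1}$ is an algebra norm up to a constant, and $\cQ$ is a smooth pointwise function that vanishes to second order. The first term is therefore $O(\delta^2)$ in that norm. The second and fourth terms are $O(\varepsilon_0)$ in $\|\cdot\|_n$.

The third term is $\Pi\hat u-\hat u$ multiplied by an average of $D_u\cS$. We have $\|\Pi\hat u-\hat u\|_n\le Ch$. By (R2), for small $h$ this factor vanishes near $J_5\times U$, and outside that set $\partial_t^nu$ is bounded. Hence $\|\cD\|_n\le Ch$. Altogether,
\[
\|f(r,u)\|_{F_n}\le C(\delta^2+h+\varepsilon_0)\quad\text{on }\mathfrak B,
\]
with $C$ independent of the patch family. Choose $\delta$, and then $h_0$ and $\varepsilon_0$, so small that $C_*C(\delta^2+h_0+\varepsilon_0)\le\delta/2$.

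To $(r^\circ,u^\circ)\in\mathfrak B$, associate the set of all $(r,u)\in\mathfrak B$ such that
\[
\cL_{d+r^\circ}r=\hat Bu+f(r^\circ,u^\circ).
\]
This set is convex, and it is nonempty by Proposition~\ref{prop:lin}. By the Arzel\`a-Ascoli theorem and lower semicontinuity of the norms, $\mathfrak B$ is compact for uniform convergence. Along a convergent sequence in $\mathfrak B$, $\partial_tr$ converges uniformly and $\partial_xr$ converges weakly-$*$. The set-valued map therefore has a closed graph. A map with closed graph and nonempty convex values, from a compact convex subset of a normed space to itself, has a fixed point~\cite{Glicksberg}. This fixed point solves~\eqref{eq:fixed}.

The density $\rho=G(\hat q+d+r)$ is Lipschitz and satisfies~\eqref{eq:pde}--\eqref{eq:junction}. At $t=0$ and $t=T$ we have $\hat q=\bar q$ and $r=0$, so $\rho$ takes the prescribed values. The inputs belong to $W^{n-1,\infty}(\R)\subset C^1(\R)$ and vanish outside $(0,T)$. The bounds by $\varepsilon_\star$ hold for small $\delta$. Finally, the difference of two Lipschitz solutions with the same input solves, in flux variables, a homogeneous linear system with principal coefficient $H(q)$ and bounded lower-order coefficients. It vanishes by~\eqref{eq:basic} in Appendix~\ref{app:wp}. \hfill$\blacksquare$

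\medskip
The next proposition shows that the theorem cannot be obtained from the linearization at the equilibrium, and that $T_0$ cannot be lowered in general.

\begin{proposition}\label{prop:sharp}
Suppose that Assumptions~\ref{ass:free} and~\ref{ass:rev} hold.
\begin{itemize}
\item[(i)] Suppose that in every corridor the two lanes have the same coefficient $M_{e,k}$ and the same arrivals. Then no guidance steers the linearization at $\bar q$ to zero in finite time from a state with $\Sigma r\ne0$.
\item[(ii)] Let $T_1$ be the integral of $\min_i|\nu_i(\bar q)|$ over the complement of $\omega$. If $T<T_1$, the conclusion of Theorem~\ref{thm:main} fails for small $\varepsilon_\star$.
\end{itemize}
\end{proposition}

\begin{proof}
In case (i), $H_1=H_2$ at equilibrium. The lane sum solves $\partial_x\Sigma r+H_1\partial_t\Sigma r=0$ with the one-lane version of~\eqref{eq:linj}. This system has no input, and it has backward uniqueness by Assumption~\ref{ass:rev}.

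For (ii), choose an interior point $x_1$ of a corridor whose fastest travel time to $\omega$ exceeds $T/2$. For solutions that stay close to $\bar\rho$, the value $\rho(T/2,x_1)$ is determined by $\rho^0$ alone. By reversibility, it is also determined by $\rho^1$ alone. Place a small smooth bump at $x_1$ at time $T/2$, and solve backward with $u=0$. The resulting $\rho^0$ is compatible and arbitrarily close to $\bar\rho$ in $C^{n+1}$, but it cannot be joined to $\rho^1=\bar\rho$ by such a solution.
\end{proof}

If $\bar W_{e,k}=0$ and $\bar P_{e,1}=\bar P_{e,2}$ everywhere, the four slownesses of each corridor have the same modulus. In that case $T_1\to T_0$ as $|\omega|\to0$.

\section{Example}\label{sec:example}

Consider the five-corridor network of~\cite{BB}, of total length $50$. It has $V=1.5$, $M_{e,1}=0.2$, $M_{e,2}=0.3$, $p_e=0.67$, and arrivals $(0.50,0.01,0.01,0.50)$ at every junction. The formulas of Section~\ref{sec:model} give the following rounded values.
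\begin{center}
\begin{tabular}{c|cccc}
Lane&$\bar P_k$&$\bar W_k$&Wave speeds&$\mathsf y^-_k\mathsf y^+_k$\\\hline
1&$0.247$&$0.237$&$1.011,\ -1.248$&$0.0002$\\
2&$0.436$&$-0.418$&$1.054,\ -0.635$&$0.0013$
\end{tabular}
\end{center}
Since $p_e^2=0.4489$, both assumptions hold. Theorem~\ref{thm:main} applies for every $T>T_0\approx78.7$, wherever the zone is located.

Now give both lanes the coefficient and the arrivals of lane~1. The pressure condition of~\cite{BB} fails in every corridor, and the linearization is uncontrollable by Proposition~\ref{prop:sharp}(i). Theorem~\ref{thm:main} still applies, with $T_0\approx49.5$.

\section{Conclusions and Future Works}\label{sec:conclusion}

Near a uniform free-flow equilibrium of a ring with an exit and reversible junctions, finitely many fixed patches in one short zone steer the nonlinear flow exactly between nearby smooth compatible states. The proof does not estimate the order $n$, the radius $\varepsilon_0$ or the number of patches. In particular, it does not decide whether two patches suffice. The controls are open-loop, and the reference excursion does not shrink with the data, so the theorem does not provide a stabilizing feedback. These questions, and the congested regime, are left open.

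\appendix

\subsection{Proof of Lemma~\ref{lem:ref}}\label{app:ref}

We use the classical semi-global theory~\cite{LY,Li} in the following form. Near a constant solution, for small smooth compatible data and inputs, the forward, backward and sidewise problems for~\eqref{eq:flux} have unique smooth solutions on any fixed bounded domain. These solutions depend smoothly on finitely many parameters in the data. Smoothness follows from the $C^1$ theory by differentiating the equation and applying~\eqref{eq:basic}.

Lemma~\ref{lem:structure} and the implicit function theorem give two facts near a constant free-flow solution $(q^c,u^c)$.
\begin{itemize}
\item[(F1)] A smooth field $q$ that is $C^1$-close to $q^c$ and satisfies $\partial_x\Sigma q+\partial_t\Sigma G(q)=0$ solves~\eqref{eq:flux} for a unique smooth $u$ near $u^c$.
\item[(F2)] If $P_1\ne P_2$ at $q^c$, every smooth $\R^2$-valued potential $\cN$ with small $C^2$ norm defines such a field, through
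\[
\Sigma G(q)=\Sigma G(q^c)+\partial_x\cN,\qquad \Sigma q=\Sigma q^c-\partial_t\cN.
\]
\end{itemize}
Choose compact intervals $I\subset I^1\subset I^2\subset I^0$, each in the interior of the next. Put $K_1=J_7\times I^1$ and $K_2=J_8\times I^2$.

Steps 1 and 2 construct an arbitrarily small closed trajectory, at rest outside $J_9$, that equals a constant $q^s$ on $K_1$. This constant has unequal pressures and four distinct slownesses. Step~3 then adds the Doppler shift. We take
\[
q^s=\bar q+\varepsilon\col(\xi_0,-\xi_0),
\]
where the four numbers $c_i(\bar q)\cdot\xi_0$ are distinct. Such a $\xi_0$ exists by Lemma~\ref{lem:structure}(iii), and the slownesses of $q^s$ are then distinct for small $\varepsilon>0$.

\emph{Step 1: the case $\bar P_1\ne\bar P_2$ in the guided corridor.}
Apply (F2) at $\bar q$, taking for $\cN$ the function $x\,\Sigma(G(q^s)-G(\bar q))$ multiplied by a cutoff that equals $1$ near $K_1$ and is supported in $K_2$.

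\emph{Step 2: the case $\bar P_1=\bar P_2$.}
Let $\alpha_k=M_k^{-1}/(M_1^{-1}+M_2^{-1})$, and use the coordinates
\[
P=\sum_k\alpha_kP_k,\quad W=\sum_k\alpha_kW_k,\quad
\tilde P=\sqrt{\alpha_1\alpha_2}\,(P_1-P_2),\quad \tilde W=\sqrt{\alpha_1\alpha_2}\,(W_1-W_2).
\]
The conservation laws in (F1) become
\begin{equation}\label{eq:mean}
\partial_tP+\partial_x\big(W(V-P)-\tilde P\tilde W\big)=0,\qquad
\partial_tW+\partial_x\big(P(V-P)-\tilde P^2\big)=0.
\end{equation}
Write the equilibrium as $(P_0,W_0,0,\tilde W_0)$, and put $c_0=V-2P_0>0$. A dot will denote a first variation. By~\eqref{eq:mean}, constant variations with $\Sigma\dot q=0$ are parametrized linearly by $(\dot{\tilde P},\dot{\tilde W})$. We may therefore also require that $\col(\xi_0,-\xi_0)$ have $\dot{\tilde P}\ne0$.

\emph{(a) A linear closed trajectory.}
The linearization at $\bar q$ has a smooth solution $(r_1,u_1)$, supported in the interior of $J_9\times I^0$, with $r_1=\col(\xi_0,-\xi_0)$ on $K_2$. To see this, note that $\dot{\tilde W}$ does not appear in the linearization of~\eqref{eq:mean} and can be cut off freely. If $\tilde W_0=0$, the same holds for $\dot{\tilde P}$, and we take $\dot P=\dot W=0$. Otherwise, take
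\[
\dot P=-\Psi_{xt},\qquad \dot W=c_0\Psi_{xx},\qquad
\tilde W_0\dot{\tilde P}=(V-P_0)c_0\Psi_{xx}+W_0\Psi_{xt}-\Psi_{tt},
\]
where $\Psi$ has compact support and equals a suitable multiple of $x^2$ near $K_2$. Lemma~\ref{lem:structure}(i) supplies $u_1$.

\emph{(b) Three nonlinear solutions.}
Use the input $\varepsilon u_1$. Let $q^{\rm f}$ be the forward solution equal to $\bar q$ before $J_9$, and $q^{\rm b}$ the backward solution equal to $\bar q$ after $J_9$. For a small parameter $\mu\in\R^4$, let $q^L,q^R$ be the sidewise branches with datum
\[
\zeta_0q^{\rm f}+(1-\zeta_0)q^{\rm b}+\mu_1\psi e_1+\mu_2\psi e_2+\mu_3\psi'e_1
\]
at $\xo$. They equal $q^{\rm f}$ before $J_1$ and $q^{\rm b}$ after $J_1$. Their $\varepsilon$-derivative at $(\varepsilon,\mu)=0$ is $r_1$. The third solution is the constant $q^M=q^s$.

For $j\in\{L,M,R\}$, introduce potentials of~\eqref{eq:mean} on $K_2$:
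\[
\Theta^j_x=P^j,\quad -\Theta^j_t=W^j(V-P^j)-\tilde P^j\tilde W^j,\qquad
\Phi^j_x=W^j,\quad -\Phi^j_t=P^j(V-P^j)-(\tilde P^j)^2.
\]
Write $I^2=[x',x'']$. Normalize the potentials to vanish at $(\min J_8,x')$, except that $\Theta^M=\mu_4$ there. The $L$ and $R$ potentials coincide before $J_1$. After $J_1$, they differ by constants
\[
\mathsf m_1=\Theta^R-\Theta^L,\qquad \mathsf m_2=\Phi^R-\Phi^L.
\]

\emph{(c) Gluing.}
Let $\zeta^M\ge0$ be a cutoff that equals $1$ near $K_1$ and is supported in the interior of $K_2$. Let $\zeta(x)$ go from $0$ to $1$ in the interior of $I^2$. For any quantity $\Theta$ attached to the three solutions, write
\[
\{\Theta\}=\zeta^M\Theta^M+(1-\zeta^M)\big((1-\zeta)\Theta^L+\zeta\Theta^R\big).
\]
Choose bumps $\phi_1,\phi_2$ of integral $1$, supported in the interiors of the left and right components of $I^2\setminus I^1$. On $K_2$, define
\begin{equation}\label{eq:glue}
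\begin{gathered}
\tilde P=\{\tilde P\},\qquad \Phi=\{\Phi\}+y_1(t)\phi_1(x)+y_2(t)\phi_2(x),\\
W=\Phi_x,\qquad P(V-P)=\tilde P^2-\Phi_t,
\end{gathered}
\end{equation}
taking the root $P$ near $P_0$. The second equation of~\eqref{eq:mean} then holds.

Fix $x^M\in I^1$. Since $c_0\ne0$, the implicit function theorem determines $y_1'(t)$ and $y_2'(t)$ from
\begin{equation}\label{eq:mass}
\int_{x'}^{x^M}P\dd x=\{\Theta\}\Big|_{x'}^{x^M},\qquad
\int_{x^M}^{x''}P\dd x=\{\Theta\}\Big|_{x^M}^{x''}.
\end{equation}
We start from $y_1=y_2=0$ at $\min J_8$, and we put $\Theta(t,x)=\Theta^L(t,x')+\int_{x'}^xP$. Let $\mathsf m_3$ and $\mathsf m_4$ be the values of $y_1+y_2$ and $y_1$ at $\max J_8$.

By construction, $(P,W,\tilde P,\Theta)$ agrees with the $M$ solution on $K_1$. It agrees with the $L$ or $R$ solution near the lateral sides and the initial side of $K_2$. If $\mathsf m=(\mathsf m_1,\dots,\mathsf m_4)$ vanishes, it also does so near the final side.

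\emph{(d) Solving $\mathsf m=0$.}
The map $\mathsf m(\varepsilon,\mu)$ is smooth. At the origin, $\mathsf m=\partial_\varepsilon\mathsf m=0$, because the three solutions agree on $K_2$ to first order in $\varepsilon$. We show that $D_\mu\mathsf m$ is block triangular and invertible there.

The pair $(\mathsf m_1,\mathsf m_2)$ is a nonzero multiple of the sum and the difference of the two components of $\int\Sigma(q^R-q^L)\dd t$. By~\eqref{eq:leak}, its derivative in $(\mu_1,\mu_2)$ is invertible, $\partial_{\mu_1}\mathsf m_1\ne0$, and its derivatives in $\mu_3$ and $\mu_4$ vanish.

Next, \eqref{eq:glue} gives $c_0\dot P=-\dot\Phi_t$. By time invariance, the $\mu_3$-variations of the $L$ and $R$ potentials are the time derivatives of their $\mu_1$-variations. In particular, they vanish outside $J_1$. Integrating over $K_2$ and using~\eqref{eq:mass}, we find
\[
\partial_{\mu_3}\mathsf m_3=-c_0\int\partial_{\mu_3}\big(\Theta^R(t,x'')-\Theta^L(t,x')\big)\dd t=-c_0\,\partial_{\mu_1}\mathsf m_1\ne0.
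\]
In the same way, $\partial_{\mu_4}\mathsf m_3=0$ and $\partial_{\mu_4}\mathsf m_4=-c_0\int\zeta^M(t,x^M)\dd t\ne0$.

The implicit function theorem now gives $\mu=O(\varepsilon^2)$ with $\mathsf m=0$. On $K_2$, the fields $P,W,\tilde P,\Theta$ then differ from those of $q^M$ by $O(\varepsilon^2)$ in every $C^l$. In particular, $|\tilde P|\ge c\varepsilon$ for some $c>0$, and we can define
\[
\tilde W=\frac{W(V-P)+\Theta_t}{\tilde P}=\tilde W^M+O(\varepsilon).
\]
This enforces the first equation of~\eqref{eq:mean}. The resulting field equals $q^s$ on $K_1$, matches the branches near $\partial K_2$, and is $O(\varepsilon)$-close to $\bar q$ in $C^1$. By (F1), it completes the branches to the required closed trajectory.

\emph{Step 3: the Doppler shift.}
The constant $q^s$ and its input $u^s$ are now fixed. In this step, $\nu_i$ and $c_i$ denote the values at $q^s$. By Lemma~\ref{lem:structure}(i), each component of $E^{-1}D_u\cS\,z$ at $(q^s,u^s)$ is a nonzero linear form in $z$. Choose $z$ outside the four kernels.

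Write $J_3=[t_-,t_+]$, $x_+=\ell/3$ and $x_-=2\ell/3$. For $0<\ell_0<\ell/(6\nu_{\max})$, set
\[
a_i^\pm=x_\pm\mp\ell_0\nu_i,\qquad
b_i^\pm=a_i^\pm\pm\ell_1\sgn\nu_i,\qquad
s_i^\pm=t_\pm-\nu_ix_\pm\pm\tfrac12\ell_0\nu_i^2,
\]
where $\ell_1>0$ will be small. The eight points $a_i^\pm$ are distinct, and $|s_i^\pm-t_\pm|\le\tau/4$.

At the constant state, the side label in (R3) is $s+\nu_ia_i^\pm-\nu_mx$. For $m=i$ it equals $s\mp\ell_1|\nu_i|$. For $m\ne i$, we use the identity
\[
s_i^\pm+(\nu_i-\nu_m)a_i^\pm=s_m^\pm\mp\tfrac12\ell_0(\nu_i-\nu_m)^2.
\]
For small $\ell_1$, every side label is thus strictly below $s_m^+$ in the case $+$, and strictly above $s_m^-$ in the case $-$. It cannot reach the opposite end of $\cW_m$, since it differs from $s$ by at most $\tau/2$. This proves (R3) at $q^s$, and hence for all nearby fields.

Write $D_q\cS\col(\xi,-\xi)=\col(Q\xi,-Q\xi)$ and $D_u\cS=\col(K,-K)$ at $(q^s,u^s)$. The matrix $K$ is invertible. Choose a smooth function $\Xi:I^1\to\R^2$ that vanishes for $x\le0$ and that, near each $a_i^\pm$, solves
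\[
\Xi''=Q\Xi',\qquad \Xi(a_i^\pm)=\frac{c_i}{|c_i|},\qquad
\Xi'(a_i^\pm)=\mp(\sgn\nu_i)\frac{c_i}{|c_i|}.
\]
Then $c_i\cdot\Xi(b_i^\pm)=|c_i|(1-\ell_1+O(\ell_1^2))$. By Lemma~\ref{lem:structure}(iii), $c_m\cdot\Xi(a_i^\pm)<|c_m|$ for $m\ne i$. We can therefore fix a small $\ell_1$ and some $c_*>0$ such that
\begin{equation}\label{eq:gap}
c_m\cdot\Xi(x)=|c_m|\ \text{ for main pairs},\qquad
c_m\cdot\Xi(x)\le|c_m|-3c_*\ \text{ for side pairs},
\end{equation}
and such that $u_2=K^{-1}(\Xi''-Q\Xi')$ vanishes near the eight segments.

Let $b(t)$ be smooth, supported in $J_6$, and equal to $t$ on $J_5$. Solve~\eqref{eq:flux} sidewise across $I^1$, from the datum $q^s$ at its left end, with input $u^s+\varepsilon'b(t)u_2(x)$. The solution is $q=q^s+\varepsilon'r_2+O(\varepsilon'^2)$ in every $C^l$. It differs from $q^s$ only for times within $\tau/4$ of $J_6$. On $J_4\times I$, finite speed of propagation shows that $\partial_tr_2$ is the stationary linear response to $u_2$, namely $\col(\Xi',-\Xi')$. Hence
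\[
\partial_t[\nu_m(q)]=\varepsilon'\,c_m\cdot\Xi'(x)+O(\varepsilon'^2)\quad\text{on }J_4\times I.
\]
For small $\varepsilon'>0$, \eqref{eq:gap} gives (R4) with $\gamma_m=\varepsilon'|c_m|$ and $\gamma=\varepsilon'c_*$. Properties (R1) and (R3) hold by continuity, and (R2) holds by the choice of $u_2$.

Finally, multiply the potential $\cN=\int_0^x\Sigma(G(q)-G(q^s))$ by a cutoff in $x$ that equals $1$ near $I$ and is supported in the interior of $I^1$. By (F2), this gives a solution that equals $q$ on $J_7\times I$ and $q^s$ near $\partial K_1$. Inserting it into the trajectory of Step~1 or Step~2 yields $(\hat q,\hat u)$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:wp}}\label{app:wp}

Consider a system with principal part $\partial_x+H\partial_t$, where $H$ is evaluated at a Lipschitz state within the tolerance, and with bounded zero-order coefficients. Allow a source $f$ and a bounded defect $\mathsf d$ in~\eqref{eq:linj}. In the variables $E^{-1}r$, the principal part is diagonal. The junction conditions determine the entering components in either direction of time. Integration along characteristics over short time steps gives, for zero initial or final data,
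\begin{equation}\label{eq:basic}
\|r\|_{L^\infty}\le C\Big(\int\sup_t|f(t,x)|\dd x+\|\mathsf d\|_{L^\infty}\Big)
\end{equation}
on bounded time intervals. Gronwall's inequality in $x$ gives the same estimate for the sidewise problem, with the norm of the Cauchy datum added.

Suppose first that $\tilde r$, $f_1$, $f_2$ and the Cauchy datum are smooth, so that the solution is smooth. The derivatives $\partial_t^lr$, $l\le j$, all satisfy~\eqref{eq:linj}. Together they solve a system of the above type, with sources $\partial_t^lf$ and zero-order coefficients bounded in terms of $\|\tilde r\|_{X_n}$.

The only source not controlled by $\|f_1\|_j+\langle f_2\rangle_{j-1}$ is $\partial_t^jf_2$. We remove it by using the unknown
\[
\partial_t^jr-H^{-1}\partial_t^{j-1}f_2
\]
in place of $\partial_t^jr$. This produces controlled bounded sources, a controlled junction defect, and the source $-H^{-1}\partial_x\partial_t^{j-1}f_2$. The last one is admissible in~\eqref{eq:basic}, since
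\[
\int\sup_t|\partial_x\partial_t^{j-1}f_2|\dd x\le\langle f_2\rangle_{j-1}.
\]
This bounds $\|r\|_j$, and the equation then bounds $\|\partial_xr\|_{j-1}$.

In general, extend $\tilde r$, $f_1$ and $f_2$ by reflection beyond the ends of each corridor, and mollify all the data. The relevant norms stay bounded, so the solutions have a locally uniform limit that satisfies the stated estimates. Uniqueness follows from~\eqref{eq:basic}. \hfill$\blacksquare$

\end{document}
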